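\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Detection Margins for Approximate Groupwise Sphericity:\\
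The Role of the Innovation Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tieplova, D\"ornemann and Kutta test whether a large covariance matrix deviates
from groupwise sphericity by more than a given tolerance, assuming that its
extreme eigenvalues are supercritical. We ask by what margin the tolerance must
be exceeded if this assumption is dropped. The observations are invertible
linear transformations of i.i.d.\ innovations with a known law and finite fourth
moment, and the ratio of dimension to sample size tends to $c\in(0,1]$. We prove
that every test needs a margin of order at least $\sqrt{c/J}$, where $J$ is the
least Fisher information that remains after mass $c/8$ is removed from the
innovation law. For small $c$, under a Cs\"org\H{o}--R\'ev\'esz condition and a
tail condition, this bound is attained up to constants. The optimal order is
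$\sqrt c$ for normal and $t_5$ innovations, $c$ for uniform and exponential
innovations, and $c^2$ for $\chi^2_1$ innovations. The results persist if the
transformation must be the symmetric square root of the covariance matrix,
provided that the innovations have a density and there are at least two groups
with unrestricted variances.
\end{abstract}

\section{Introduction}

Errors in a large panel are often modeled as uncorrelated, with one variance for
each of a few known groups. Since such a model is at best an approximation,
\citet{TDK} propose to test whether its misfit exceeds a tolerance. Their theory
covers every innovation law with four moments, but only covariance matrices
whose relevant extreme eigenvalues lie far enough from the rest of the spectrum.
We study how much of this restriction can be removed by any test. The answer
depends on the innovation law, even in its order of magnitude.

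We observe
\begin{align}\label{e:model}
 y_t=\mu+\Gamma q_t\in\R^p,\qquad t=1,\dots,n,
\end{align}
where $\mu$ and the invertible $p\times p$ matrix $\Gamma$ are unknown. The
entries of $Q=(q_1,\dots,q_n)$ are i.i.d.\ with a known standardized law $\nu$,
so the covariance matrix is $\Sigma=\Gamma\Gamma^\top$. The coordinates fall into
$L$ known groups of sizes $\ell_1,\dots,\ell_L$. Let $D=D(\Sigma)$ be the diagonal
matrix obtained by averaging the diagonal of $\Sigma$ within each group. The
measure of misfit in \citet{TDK} is
\[
 \cS(\Sigma)=\|D^{-1/2}\Sigma D^{-1/2}-I_p\|,
\]
where $\|\cdot\|$ is the spectral norm. For a tolerance $\Delta>0$ and a margin
$\delta>0$ we consider
\begin{align}\label{e:hyp}
 H_0:\cS(\Sigma)\le\Delta\qquad\text{versus}\qquad
 H_1(\delta):\cS(\Sigma)\ge\Delta+\delta
\end{align}
as $p/n\to c$. Fix a level $\alpha\in(0,1)$. The \emph{minimax margin}
$\delta^\star(c)$ is the infimum of all $\delta$ for which there are tests
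$\varphi_n$ with
\begin{align}\label{e:margin}
 \limsup_{n\to\infty}\,\sup_{H_0}\E\varphi_n\le\alpha,
 \qquad \lim_{n\to\infty}\,\inf_{H_1(\delta)}\E\varphi_n=1 .
\end{align}

Supercriticality suggests a margin of order $\sqrt c$. If the spectrum of
$D^{-1/2}\Sigma D^{-1/2}$ has limiting distribution $H$, an eigenvalue $a$ outside
the support of $H$ is supercritical when $c\int t^2(a-t)^{-2}\,dH(t)<1$. If $H$
puts mass $\pi_0$ at $1+\Delta$, this forces $\delta>(1+\Delta)\sqrt{\pi_0c}$ for
$a=1+\Delta+\delta$.

We make three contributions. The first is a lower bound on $\delta^\star(c)$ for
$c\le1$ and an arbitrary innovation law with four moments. It involves a trimmed
Fisher information and remains informative when the density has jumps or poles.
The second is a matching upper bound for small $c$ and a class of laws that
includes all Gamma and Beta laws. For Gamma innovations of shape $k<2$ we obtain
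\[
 \delta^\star(c)\asymp c^{1/k},
\]
so that violations far inside the subcritical regime can be detected uniformly
over all invertible $\Gamma$. The same rate is optimal for estimating $\Sigma$ in
relative spectral norm. Third, \citet{TDK} take $\Gamma=\Sigma^{1/2}$. We show
that our bounds hold in this smaller model if $L\ge2$ and $\nu$ has a density.

After a discussion of earlier work, Section~\ref{sec:results} presents the ideas
and the results. Section~\ref{sec:proofs} contains the proofs, and the appendix
collects the standard facts that they use.

\subsection{Related literature}

For Gaussian data and the null hypothesis of exact sphericity, \citet{OMH} show
that a spike smaller than $\sqrt c$ cannot be detected consistently.
\citet{Dob} studies linear spectral statistics for subcritical spikes over a
general bulk. Non-Gaussian noise is known to help: an entrywise transformation
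lowers the spectral threshold in spiked Wigner models \citep{PWBM} and in spiked
covariance models \citep{JCL}. The latter work is the closest to ours. It treats
finite-rank perturbations of the identity and smooth, positive, symmetric
densities, and its gain is governed by the Fisher information. We allow an
arbitrary unknown bulk and infinite Fisher information, and we bound the power of
all tests.

Model \eqref{e:model} is also an independent component model. For the columns of
the mixing matrix, \citet{AY} obtain the minimax rate $\sqrt{p/n}$ in the worst
case over a class of source laws. Our rates are for an individual law and for the
spectral norm. In fixed dimension, the rate $n^{-1/k}$ for locating a density
with a singular edge is classical \citep{IH}. We are not aware of a counterpart
for covariance matrices or their extreme eigenvalues in proportional dimension.

Several ingredients are borrowed. The lower bound uses the truncated second
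moment method, as in \citet{PWBM}. Minimizing Fisher information over a
neighborhood goes back to \citet{Hub}, and a smoothed Fisher information governs
finite-sample location estimation in \citet{GLPV}. That many unknown coefficients
act as additional Gaussian noise is familiar from robust regression
\citep{EBBLY,DM}. Our estimator combines Newton steps of the kind used by
\citet{Hyv} and \citet{CB} with robust estimation on a net, as in \citet{AY}.

\section{Quantifying the detection margin}\label{sec:results}

We describe the two constructions, state the theorems for model \eqref{e:model},
and then pass to the symmetric square root.

\subsection{Methodology}

For the lower bound we place a positive fraction of the eigenvalues just below
$1+\Delta$ and add a random rank-one perturbation of size $\theta$ to $\Gamma$.
This shifts the innovations slightly. If $\nu$ is exponential, for example, some
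of them leave the support, and the perturbed law is not absolutely continuous
with respect to the original one.

We therefore add a Gaussian nuisance block of norm about $s$ to $\Gamma$ under
both hypotheses. Each affected row then has about $p/3$ unknown coefficients.
These can cancel the shift at $p/4$ prescribed time points, which is a fraction
$c/4$ of the sample. Hence we may discard a part of $\nu$ whose mass is of order
$c$, and only the Fisher information of the rest matters. The nuisance block
couples well separated eigenvalues, so it changes $\cS(\Sigma)$ by $O(s^2)$,
whereas the rank-one perturbation changes it by order $\theta$. This leaves room
for $s^2\ll\theta\ll s$. We are led to the \emph{trimmed Fisher information}
\begin{align}\label{e:J}
 J_\varepsilon(\nu)=\inf\Big\{4\int (w')^2:\ w\in H^1(\R),\ w\ge0,\
 w(x)^2\,dx\le\nu,\ \int w^2\ge1-\varepsilon\Big\},
\end{align}
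where $H^1$ is the Sobolev space and $\inf\emptyset=\infty$. It is at most the
usual Fisher information for location. It is finite for all $\varepsilon>0$ if
$\nu$ has a lower semicontinuous density.

For the upper bound we estimate $\Gamma^{-1}$ in stages. An estimate with error
$\rho$ reveals the innovations up to noise of size $\rho$. A Newton step, with a
score function adapted to this resolution, then halves the error. The number of
fresh observations that such a step needs is expressed by the following
quantities. Let $q\sim\nu$ have distribution function $F$ and density $f$, and put
\begin{align}\label{e:I}
 d(x)=\frac{F(x)(1-F(x))}{f(x)},\qquad
 \cI(s)=\E\min\Big\{1,\frac{s^2}{d(q)^2}\Big\}.
\end{align}
A step at resolution $s$ needs about $p/\cI(s)$ observations. The function $\cI$
increases continuously from $0$ to $1$, and strictly as long as it is below $1$.
For $c<1$ we can thus define $r_\nu(c)$ by
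\begin{align}\label{e:r}
 \cI\big(r_\nu(c)\big)=c .
\end{align}

\subsection{Theoretical guarantees}

\begin{assumption}\leavevmode
\begin{enumerate}[label=(B-\arabic*)]
\item\label{B1} (Dimensions) $p/n\to c\in(0,1]$, the number $L$ is fixed, and
 $\ell_i/p\to c^{(i)}>0$ for each $i$.
\item\label{B2} (Moments) The law $\nu$ does not depend on $n$ and has mean zero,
 variance one and a finite fourth moment.
\item\label{B3} (Regularity) The law $\nu$ has a density $f$ that is positive on
 an open interval and zero elsewhere, and $d$ is Lipschitz on this interval.
\item\label{B4} (Tails) Either $\E\,d(q)^{-2}<\infty$, or $d$ is bounded and
 $\E[q^4d(q)^{-2}\mathbf 1\{|q|>R\}]<\infty$ for some $R$.
\end{enumerate}
\end{assumption}

Since
\begin{align}\label{e:dprime}
 d'=1-2F-d\cdot f'/f,
\end{align}
Assumption \ref{B3} amounts to the condition $\sup F(1-F)|f'|/f^2<\infty$ of
\citet{CR}. The general lower bound needs neither \ref{B3} nor \ref{B4}.

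\begin{example}\label{ex}
All laws below are standardized. For the normal law $d(x)\asymp(1+|x|)^{-1}$, and
for the $t_5$ law $d(x)\asymp1+|x|$. For the Gamma law of shape $k$ with left
endpoint $x_0$ we have $d(x)\asymp\min(1,x-x_0)$, hence $\PR(d(q)\le t)\asymp t^k$
for small $t$. The last relation also holds for a Beta law whose smaller
parameter is $k$. In each case $d\cdot f'/f$ is bounded and \ref{B2}--\ref{B4}
hold. Integration gives the following orders as $s,c\to0$.
\begin{center}
\begin{tabular}{lll}
\toprule
Innovation law & $\cI(s)$ & $r_\nu(c)$\\
\midrule
normal, $t_5$, Gamma or Beta with $k>2$ & $s^2$ & $\sqrt c$\\
Gamma or Beta with $k=2$ & $s^2\log(1/s)$ & $\sqrt{c/\log(1/c)}$\\
Gamma or Beta with $k<2$ & $s^k$ & $c^{1/k}$\\
\quad uniform, exponential ($k=1$) & $s$ & $c$\\
\quad $\chi_1^2$ ($k=1/2$) & $\sqrt s$ & $c^2$\\
\bottomrule
\end{tabular}
\end{center}
Every compactly supported log-concave law is covered as well, because concavity
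of $f\circ F^{-1}$ implies that $d$ is bounded and $|d'|\le1$.
\end{example}

\begin{theorem}\label{thm:main}
Suppose that \ref{B1}--\ref{B4} hold, and fix $\Delta>0$ and $\alpha\in(0,1)$.
There are $c_0,C>0$, depending only on $\nu$, $\Delta$, $\alpha$ and the
$c^{(i)}$, such that
\[
 C^{-1}r_\nu(c)\le\delta^\star(c)\le C\,r_\nu(c)\qquad\text{for all }c\le c_0 .
\]
The same is true with $\sqrt{c/J_{c/8}(\nu)}$ in place of $r_\nu(c)$.
\end{theorem}

Thus the order $\sqrt c$ cannot be improved for the normal and $t_5$ innovations
simulated by \citet{TDK}, while it can be improved by a power of $c$ for the laws
in the last three rows of the table. The theorem rests on the next two results.

\begin{theorem}\label{thm:lower}
Fix $\Delta,\eta>0$. There is $\kappa>0$, depending only on $\Delta$, $\eta$ and
the $c^{(i)}$, with the following property. Suppose that \ref{B1} and \ref{B2}
hold and that $J_{c/8}(\nu)<\infty$, and put
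$\delta=\kappa\sqrt{c/J_{c/8}(\nu)}$. Then every sequence of tests in model
\eqref{e:model} satisfies
\begin{align}\label{e:lower}
 \limsup_{n\to\infty}\Big(\inf_{\cS(\Sigma)\ge\Delta+\delta}\E\varphi_n
 -\sup_{\cS(\Sigma)\le\Delta-\delta}\E\varphi_n\Big)\le\eta .
\end{align}
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that \ref{B1}--\ref{B4} hold. There are $c_0,C>0$, depending only on
$\nu$, such that for $c\le c_0$ some estimator $\widehat\Sigma$ satisfies
\[
 \inf_{\mu,\Gamma}\ \PR\Big(\|\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-I_p\|
 \le C\,r_\nu(c)\Big)\longrightarrow1,
\]
where the infimum runs over all $\mu$ and all invertible $\Gamma$.
\end{theorem}

The rate in Theorem~\ref{thm:upper} is optimal, because a better estimator would
give a plug-in test that contradicts Theorem~\ref{thm:main}.

\begin{remark}
The estimator uses the law $\nu$ and searches over exponentially large sets. Its
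purpose is to show that the lower bound is sharp for each individual law
satisfying \ref{B2}--\ref{B4}. We do not address adaptation to an unknown $\nu$,
efficient computation, or optimal constants.
\end{remark}

\subsection{Extension to the symmetric square root}

For non-Gaussian innovations, $\Gamma=\Sigma^{1/2}$ is a real restriction of model
\eqref{e:model}. Upper bounds pass to this submodel automatically. For the lower
bound we use the invariance of $\cS$ under a rescaling of the groups: if one group
has a very small variance, then the rescaled symmetric root is almost block
triangular.

\begin{proposition}\label{prop:sym}
Restrict model \eqref{e:model} to $\Gamma=\Sigma^{1/2}$.
\begin{enumerate}[label=(\alph*)]
\item If $L\ge2$ and $\nu$ has a density, then Theorems~\ref{thm:main}
 and~\ref{thm:lower} remain true under their respective assumptions.
\item If $L=1$, then Theorem~\ref{thm:lower} remains true for tests that are
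 invariant under orthogonal transformations of $\R^p$. These include all tests
 based on the sample eigenvalues.
\end{enumerate}
\end{proposition}

In particular, let $L\ge2$ and $c\le1$, and let $\nu$ satisfy \ref{B2} and have a
lower semicontinuous density. Then no test has the limiting rejection
probabilities of \citet[Theorem~2.1]{TDK} along all sequences of covariance
matrices, so their assumption on the extreme eigenvalues cannot simply be
deleted. In the proof of (a), a ratio of group variances tends to zero. We make
no claim about arbitrary tests in the symmetric model if $L=1$ or if these ratios
are bounded.

\section{Proofs}\label{sec:proofs}

We write $|\cdot|$ for the Euclidean norm, and ``with high probability'' means
with probability tending to one. All limits are taken with $c$ fixed.

\subsection{Proof of Theorem \ref{thm:main}}

Let $K\ge1$ be a Lipschitz constant of $d$, let $x_*$ be the median of $\nu$, and
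put $d_*=d(x_*)$. The function $\log(F/(1-F))$ has derivative $1/d$ and diverges
at both ends of the support. Hence $d$ tends to zero at any finite endpoint. We
set $d=0$ outside the support, so that $d$ is $K$-Lipschitz on $\R$. By
\eqref{e:dprime}, almost everywhere on the support,
\begin{align}\label{e:score}
 |f'/f|\le(K+1)/d .
\end{align}
The following lemma is proved at the end of this subsection.

\begin{lemma}\label{lem:growth}
Under \ref{B3}, we have $\cI(s)\le33\,(s/s')^{1/K}\,\cI(s')$ for
$0<s\le s'\le d_*$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $r=r_\nu(c)$ and take $c_0$ so small that $r\le d_*$. By
Lemma~\ref{lem:growth} there is $A=A(K)\ge2$ such that $s=r/A$ satisfies
$\cI(2s)\le c/8$. Put
\[
 w=\sqrt f\,\min\{1,(d/s-1)_+\}.
\]
This function vanishes near any finite endpoint of the support, and
$\int w^2\ge1-\PR(d(q)<2s)\ge1-c/8$. By \eqref{e:score},
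\[
 4\int(w')^2\le C\,\E\big[d(q)^{-2}\mathbf 1\{d(q)\ge s\}\big]
 \le C\,\cI(s)/s^2\le Cc/r^2 .
\]
Thus $r\le C\sqrt{c/J_{c/8}(\nu)}$. Theorem~\ref{thm:lower} with
$\eta=(1-\alpha)/2$ gives $\sqrt{c/J_{c/8}(\nu)}\le C\delta^\star(c)$.

It remains to show $\delta^\star(c)\le Cr$. By Theorem~\ref{thm:upper}, uniformly
with high probability,
$(1-\varepsilon)\Sigma\preceq\widehat\Sigma\preceq(1+\varepsilon)\Sigma$ with
$\varepsilon=Cr\le1/8$. The same inequalities relate $D(\widehat\Sigma)$ to
$D(\Sigma)$. The extreme eigenvalues of $D^{-1/2}\Sigma D^{-1/2}$ are the extreme
values of $x^\top\Sigma x/x^\top Dx$, and therefore
\[
 |\cS(\widehat\Sigma)-\cS(\Sigma)|\le4\varepsilon\,(1+\cS(\Sigma)).
\]
The test that rejects when $\cS(\widehat\Sigma)>\Delta+4\varepsilon(1+\Delta)$
satisfies \eqref{e:margin} for every $\delta>16\varepsilon(1+\Delta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:growth}]
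Let $G(t)=\PR(d(q)\le t)$. We first show that
\begin{align}\label{e:G}
 G(t)\le16\,(t/t')^{1/K}G(t'),\qquad 0<t\le t'\le d_* .
\end{align}
Put $a=K^{-1}\log(t'/t)$. We may assume $e^a\ge2$ and $G(t)>0$. The variable
$z=\log(F(q)/(1-F(q)))$ is standard logistic. As a function of $z$, $\log d(q)$ is
$K$-Lipschitz and equals $\log d_*$ at $z=0$. Let $z_0$ be a point of least modulus
at which $d\le t$. Then $G(t)\le2e^{-|z_0|}$ and $|z_0|\ge a$. On the interval of
length $a$ from $z_0$ towards zero we have $d\le t'$. The logistic density is at
least $e^{-|z|}/4$, so $G(t')\ge e^{-|z_0|}(e^a-1)/4\ge G(t)e^a/16$. This proves
\eqref{e:G}.

By Fubini's theorem,
\[
 \cI(s)=2s^2\int_s^\infty \frac{G(t)}{t^3}\,dt
 =\frac{s^2}{s'^2}\,\cI(s')+2s^2\int_s^{s'}\frac{G(t)}{t^3}\,dt .
\]
Inserting \eqref{e:G} with $t'=s'$ and using $G(s')\le\cI(s')$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and Proposition \ref{prop:sym}}

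Call a probability density $g$ on $\R$ \emph{regular} if it is five times
continuously differentiable and, for $1\le l\le5$, the derivative $g^{(l)}$
vanishes on $\{g=0\}$ and $\int_{\{g>0\}}(g^{(l)})^2/g<\infty$. By the
Cauchy--Schwarz inequality, these derivatives are then integrable. The next lemma
is proved at the end of this subsection. Its bound involves only the ordinary
Fisher information, while the higher derivatives affect only the $o(1)$ term.

\begin{lemma}\label{lem:hide}
Fix $C_*<\infty$, $\tau\le1/10$ and a finite family of regular densities. For
$i\le m$ and $j\le N\le C_*m$, let $\zeta_{ij}$ have a density $g_{ij}$ from this
family, with Fisher information $J_{ij}$. Let $W_1,\dots,W_m$ be $N\times m$
matrices with
\[
 \|W_i\|\le C_*,\qquad \|W_i^\top\diag(J_{i1},\dots,J_{iN})W_i\|\le\tau .
\]
Let $u_i$ take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Let
$\mathbf v=(v_1,\dots,v_m)$ have any law under which each $v_i$ is uniform on
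$\{\pm m^{-1/2}\}^m$. Assume that the $\zeta_{ij}$, the $u_i$ and $\mathbf v$ are
mutually independent. Let $P$ be the joint density of the variables
$\zeta_{ij}+u_i(W_iv_i)_j$, and let $P_*$ be the product of its one-dimensional
marginals. Then
\[
 \|P-P_*\|_{L^1}\le4\tau+o(1),\qquad m\to\infty,
\]
uniformly in the $g_{ij}$, the $W_i$ and the law of $\mathbf v$.
\end{lemma}

Note that $P_*$ does not depend on the joint law of $v_1,\dots,v_m$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In this proof, constants $C$ depend only on $\Delta$ and the $c^{(i)}$. Write
$J=J_{c/8}(\nu)$. Every $w$ admissible in \eqref{e:J} satisfies
$7/8\le\int w^2=-2\int xww'\le2\|w'\|_{L^2}$, so $J\ge1/4$. Put
\[
 s=\kappa_1\sqrt{c/J}\le2\kappa_1,\qquad \theta=\kappa_2s .
\]
We choose $\kappa_2\in(0,1)$ small in terms of $\eta$, $\Delta$ and the $c^{(i)}$,
and then $\kappa_1\in(0,1)$ small in terms of these and $\kappa_2$.

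\medskip\noindent\emph{Step 1: splitting the innovation law.}
We claim that
\begin{align}\label{e:split}
 \nu=(1-\varepsilon)\,g(x)\,dx+\varepsilon\nu',\qquad 0\le\varepsilon\le c/6,
\end{align}
for a probability measure $\nu'$ and a regular density $g$ with Fisher information
at most $3J$. Take an admissible $w$ with $4\int(w')^2\le2J$. It is uniformly
continuous and vanishes at infinity. For $a>0$, a sufficiently fine mollification
$w_1$ of $(w-a)_+$ is therefore smooth and compactly supported, with
$0\le w_1\le w$ and $\|w_1'\|_{L^2}\le\|w'\|_{L^2}$. Let $\chi$ be smooth on
$[0,\infty)$, with $0\le\chi'\le1$ and $\chi(t)\ge t-a$, and equal to a positive
multiple of $t^5$ near zero. Then $w_2=\chi(w_1)$ also satisfies $0\le w_2\le w$
and $\|w_2'\|_{L^2}\le\|w'\|_{L^2}$. For small $a$ we have $\int w_2^2\ge1-c/6$.
Where $w_1$ is small, $w_2^2$ is a multiple of $w_1^{10}$. Hence the first five
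derivatives of $w_2^2$ are bounded by a multiple of $w_2$, and
$g=w_2^2/\int w_2^2$ satisfies \eqref{e:split}.

\medskip\noindent\emph{Step 2: the priors.}
Let $m=\lfloor p\min_ic^{(i)}/(10+10\Delta)\rfloor$. Choose disjoint sets of
coordinates $I_1,I_2,I_3$ of sizes $m$, $m$ and $\lfloor p/3\rfloor$. If $L\ge2$,
take $I_1$ inside a smallest group and $I_2,I_3$ outside this group. For large $n$,
the set $I_1\cup I_2$ occupies a fraction of at most $1/(4+4\Delta)$ of each group.

Let $\Lambda$ be the diagonal matrix with entries $b=1+\Delta-\theta/4$ on
$I_1\cup I_2$, whose other entries are constant within groups and make every group
average equal to one. For small $\kappa_1$ we have $b\ge1+\Delta/2$, and the other
entries lie in $[1-\Delta/(3+4\Delta),1]$. Set $\mu=0$ and
\[
 \Gamma=\Lambda^{1/2}(I_p+U),
\]
where $U$ vanishes outside the blocks $I_1\times I_2$ and $I_1\times I_3$. For
$i\in I_1$, the $i$th rows of these two blocks are
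\[
 \theta m^{-1/2}u_iv_i^\top\qquad\text{and}\qquad s\,p^{-1/2}\gamma_i^\top .
\]
Here $u_i,v_i$ are as in Lemma~\ref{lem:hide}, and the $\gamma_i$ are standard
Gaussian vectors, independent of each other and of everything else. Since $U^2=0$,
the matrix $\Gamma$ is invertible. Under the prior $\Pi_0$ the $v_i$ are
independent. Under the prior $\Pi_1$ they all equal one vector $v$.

\medskip\noindent\emph{Step 3: the value of $\cS$.}
Under both priors, $\|U\|\le3s$ with high probability. Since
\[
 \Sigma=\Lambda^{1/2}(I_p+U+U^\top+UU^\top)\Lambda^{1/2}
\]
and $U$ has zero diagonal, $\|D(\Sigma)-I_p\|\le Cs^2$. Thus $\cS(\Sigma)$ differs
from $\|\Sigma-I_p\|$ by at most $Cs^2$.

Under $\Pi_0$ the block $I_1\times I_2$ of $U$ has norm $O(m^{-1/2})$ with high
probability. Let $x$ be a unit vector and $x'$ its restriction to the complement
of $I_1\cup I_2$. Then
\[
 x^\top\Sigma x\le b-\tfrac{\Delta}{2}|x'|^2+Cs|x'|+Cs^2+o(1)\le b+Cs^2+o(1),
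\]
and $x^\top\Sigma x\ge1-\Delta/3-Cs$.

Under $\Pi_1$, put $u=(u_i)_{i\in I_1}$. Let $x$ have components $u/(\sqrt2|u|)$ on
$I_1$ and $v/\sqrt2$ on $I_2$, and let it vanish elsewhere. With high probability
$|u|\ge\sqrt m/2$, and then
\[
 x^\top\Sigma x\ge b\,(1+\theta|u|/\sqrt m)\ge b+\theta/2 .
\]
Since $s^2\le(2\kappa_1/\kappa_2)\theta$, a small $\kappa_1$ ensures that, with high
probability,
\begin{align}\label{e:sep}
 \cS(\Sigma)\le\Delta-\theta/8\ \text{ under }\Pi_0,\qquad
 \cS(\Sigma)\ge\Delta+\theta/8\ \text{ under }\Pi_1 .
\end{align}

\medskip\noindent\emph{Step 4: absorbing the shift.}
We multiply the data by the fixed matrix $\Lambda^{-1/2}$. The rows outside $I_1$
are then rows of $Q$. Let $Z\in\R^{n\times m}$ and
$X\in\R^{n\times\lfloor p/3\rfloor}$ be the transposes of the row blocks $I_2$ and
$I_3$ of $Q$. If $Q_i\in\R^n$ is the $i$th row of $Q$, then row $i\in I_1$ of the
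data is
\[
 Y_i=Q_i+\theta m^{-1/2}u_iZv_i+s\,p^{-1/2}X\gamma_i .
\]
Generate each entry of $Q_i$ by first drawing a label that selects one of the two
components in \eqref{e:split}. By Hoeffding's inequality, with high probability
each of these rows has at most $\lfloor p/4\rfloor$ entries drawn from $\nu'$.
Choose a set $A_i$ of exactly $\lfloor p/4\rfloor$ time points that contains these
entries and depends only on the labels. Let $X_{A_i}$ and $Z_{A_i}$ be the
corresponding row submatrices. By Proposition~\ref{prop:BY}, with high probability
$\|Q\|\le3\sqrt n$ and, for all $i\in I_1$,
\[
 X_{A_i}X_{A_i}^\top\succeq (p/400)\,I,\qquad \|Z_{A_i}\|\le2\sqrt p .
\]
Hence $H_i=X_{A_i}^\top(X_{A_i}X_{A_i}^\top)^{-1}Z_{A_i}$ has norm at most $40$, and
the rows of $Z-XH_i$ indexed by $A_i$ vanish. Now write
\begin{align}\label{e:lift}
 Y_i=\Big[Q_i+u_i\frac{\theta}{\sqrt m}(Z-XH_i)v_i\Big]
 +\frac{s}{\sqrt p}\,X\Big[\gamma_i+u_i\frac{\theta}{s}\sqrt{\frac pm}\,H_iv_i\Big].
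\end{align}

Condition on the labels, on the rows of $Q$ outside $I_1$, and on the entries
$Q_{it}$ with $i\in I_1$ and $t\in A_i$. These variables have the same law under
both priors and are independent of $\Gamma$. The data are then a fixed function of
the remaining coordinates of the two brackets in \eqref{e:lift}.

These coordinates have the form treated in Lemma~\ref{lem:hide}, with density $g$
in the first bracket and the standard normal density in the second. Their number
per row is $O(m)$, and the matrices $W_i$ are bounded uniformly in $n$. Moreover,
\[
 \|W_i^\top\diag(J_{ij})W_i\|
 \le3J\,\frac{\theta^2}{m}\|Z-XH_i\|^2+\frac{\theta^2p}{s^2m}\|H_i\|^2
 \le C\theta^2\Big(\frac Jc+\frac1{s^2}\Big)\le C\kappa_2^2 .
\]
We apply the lemma under both priors, with the same $P_*$, and integrate over the
conditioning variables. The two marginal laws of the data are then at total
variation distance at most $C\kappa_2^2+o(1)$. Choose $\kappa_2$ so that the lemma
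applies and $C\kappa_2^2\le\eta$. Together with \eqref{e:sep}, this proves
\eqref{e:lower} for $\delta=\theta/10$, that is, for $\kappa=\kappa_1\kappa_2/10$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sym}]
Condition each prior on $\|U\|\le3s$ and on its event in \eqref{e:sep}. This
changes the law of the data by $o(1)$ in total variation.

(a) Order the coordinates so that the group containing $I_1$ comes first. With
respect to this group and its complement, $\Gamma$ is block upper triangular, and
its diagonal blocks are positive diagonal matrices. For $t>0$ write
\[
 \Gamma=\begin{pmatrix}\Gamma_{11}&\Gamma_{12}\\0&\Gamma_{22}\end{pmatrix},\qquad
 \Gamma_t=\begin{pmatrix}t\Gamma_{11}&t\Gamma_{12}\\
 t\Gamma_{12}^\top&\Gamma_{22}\end{pmatrix},\qquad
 V_t=\begin{pmatrix}t^{-1}I&0\\0&I\end{pmatrix}.
\]
The matrix $\Gamma_t$ is symmetric. Its Schur complement is
$\Gamma_{22}-t\Gamma_{12}^\top\Gamma_{11}^{-1}\Gamma_{12}$, so it is positive
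definite for small $t$, uniformly over both priors.

Fix $n$ and let $t\to0$. Then $V_t\Gamma_t\to\Gamma$ uniformly. Since $V_t$ only
rescales groups, $\cS(\Gamma_t^2)=\cS(V_t\Gamma_t^2V_t)\to\cS(\Gamma\Gamma^\top)$
uniformly. The matrix $Q$ has a density, and invertible linear maps act
continuously on $L^1(\R^{p\times n})$. Hence, for each $\Gamma$, the law of
$V_t\Gamma_tQ$ converges in total variation to that of $\Gamma Q$. By dominated
convergence the same holds for the two mixtures. Choose $t=t_n$ so that all these
errors are $o(1)$. Multiplying the data by the fixed invertible matrix $V_{t_n}$
does not change total variation distances. Thus the two laws of $\Gamma_{t_n}$ are
priors that give \eqref{e:lower} with $\delta=\theta/10$. The proof of
Theorem~\ref{thm:main} now applies unchanged.

(b) Write $\Gamma=O(\Gamma^\top\Gamma)^{1/2}$ with $O$ orthogonal. An invariant test
has the same rejection probability under $\Gamma$ and under
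$(\Gamma^\top\Gamma)^{1/2}$. For $L=1$ the measure $\cS$ depends only on the
eigenvalues, so $\cS(\Gamma^\top\Gamma)=\cS(\Gamma\Gamma^\top)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Here constants may depend on $C_*$ and on the family of densities. Put
$z_{ij}=(W_iv_i)_j$, $h_{ij}=u_iz_{ij}$ and $\epsilon=m^{-1/2}\log m$. By
Hoeffding's inequality, $\E|h_{ij}|^l\le Cm^{-l/2}$ for $l\le5$, and the set
$\cV=\{\mathbf v:\max_{i,j}|z_{ij}|\le\epsilon\}$ has probability tending to one.

Consider one coordinate and drop its indices. Its marginal density is
$\bar g=\E g(\cdot-h)$, and $\bar g\ge g/2$ because $\PR(u_i=0)=1/2$. Define
\[
 \tilde g_h=\bar g+\sum_{l=1}^4\frac{(-1)^l}{l!}\,(h^l-\E h^l)\,g^{(l)} .
\]
This function integrates to one and vanishes where $\bar g$ does. Taylor's formula
gives $\|g(\cdot-h)-\tilde g_h\|_{L^1}\le C(|h|^5+\E|h|^5)$. Let
$\tilde P=\E[\mathbf 1_{\cV}(\mathbf v)\bigotimes_{i,j}\tilde g_{h_{ij}}]$, a signed
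density of total mass $\PR(\cV)$. Since $mN\epsilon^5\to0$,
\[
 \|P-\tilde P\|_{L^1}\le\PR(\cV^c)+(1+C\epsilon^5)^{mN}-1=o(1).
\]
Also $\|\tilde P-P_*\|_{L^1}^2\le\int\tilde P^2/P_*-2\PR(\cV)+1$. It therefore
suffices to prove
\begin{align}\label{e:second}
 \int\tilde P^2/P_*\le1+16\tau^2+o(1).
\end{align}

Primes denote an independent copy of $(u,\mathbf v)$. For one coordinate,
\[
 \int\frac{\tilde g_h\,\tilde g_{h'}}{\bar g}=1+x,\qquad
 x=\sum_{k,l=1}^4a^{kl}\,(h^k-\E h^k)(h'^{\,l}-\E h^l),
\]
with deterministic coefficients satisfying $|a^{kl}|\le C$ and
$0\le a^{11}\le2J_{ij}$. If $\E_u$ denotes expectation over $u$ and $u'$ only, then
\[
 \int\tilde P^2/P_*=\E\Big[\mathbf 1_{\cV}(\mathbf v)\mathbf 1_{\cV}(\mathbf v')
 \prod_{i=1}^m\E_u\prod_{j=1}^N(1+x_{ij})\Big].
\]
Let $\mathbf v,\mathbf v'\in\cV$ and sort the terms of $S_i=\sum_jx_{ij}$ by their
degree $k+l$. The part of degree two is $u_iu_i'\beta_i$, where
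$\beta_i=v_i^\top K_iv_i'$ and $K_i=W_i^\top\diag(a_{ij}^{11})W_i$ has norm at most
$2\tau$. The part $S_{i,k}$ of degree $k\ge3$ is $O(m\epsilon^k)$. For large $m$ we
thus have $1+x_{ij}>0$ and $|S_i|\le1$, so that
$\prod_j(1+x_{ij})\le e^{S_i}\le1+S_i+S_i^2$. Under $\E_u$, all terms in which $k$
or $l$ is odd vanish. Consequently,
\begin{align}\label{e:row}
 0<\E_u\prod_j(1+x_{ij})\le\exp\big(2\beta_i^2+R_i+o(1/m)\big),\qquad
 R_i=|\E_uS_{i,4}|+4\,\E_uS_{i,3}^2,
\end{align}
where
\[
 \E_uS_{i,4}=\frac14\sum_ja_{ij}^{22}\,(z_{ij}^2-\E z_{ij}^2)
 (z_{ij}'^{\,2}-\E z_{ij}^2).
\]

The bounds on $S_{i,k}$ give $\sum_iR_i\le C\log^6m$ on all of $\cV\times\cV$. We
claim that $\sum_iR_i=o(1)$ outside a subset $\mathcal B$ of $\cV\times\cV$ of
probability at most $\exp(-m^{1/10})$. Fix $\mathbf v'\in\cV$ and one of the nine
values of $(u_i,u_i')$. The part of $S_{i,3}$ with $(k,l)=(1,2)$ is a linear form in
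$v_i$ whose coefficient vector has norm at most $C\sqrt m\,\epsilon^2$. Likewise,
$\E_uS_{i,4}$ is a centered quadratic form in $v_i$ whose matrix has spectral norm
at most $C\epsilon^2$. By the inequalities of Hoeffding and Hanson--Wright, these
two forms are at most $Cm^{1/10}\epsilon^2$ and $Cm^{-2/5}\epsilon^2$ in modulus,
except with probability $4\exp(-m^{1/5}/C)$. The part with $(k,l)=(2,1)$ is handled
by exchanging $\mathbf v$ and $\mathbf v'$. These bounds give $R_i=o(1/m)$, and a
union bound proves the claim.

Given $v_i'$, the variable $\sqrt m\,\beta_i$ is a Rademacher sum with variance at
most $4\tau^2$. For $0\le a\le4$, convexity of the exponential therefore gives
\[
 \E\exp\Big(a\sum_i\beta_i^2\Big)\le\frac1m\sum_i\E\exp(am\beta_i^2)
 \le(1-8a\tau^2)^{-1/2}.
\]
We use this with $a=2$ outside $\mathcal B$, and with $a=4$ and the Cauchy--Schwarz
inequality on $\mathcal B$. By \eqref{e:row},
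\[
 \int\tilde P^2/P_*\le(1+o(1))(1-16\tau^2)^{-1/2}
 +C\exp\big(C\log^6m-m^{1/10}/2\big).
\]
Since $\tau\le1/10$, this implies \eqref{e:second}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

In this subsection constants depend only on $\nu$, unless stated otherwise, and
all probability statements are uniform in $\mu$ and $\Gamma$. If
$\E\,d(q)^{-2}<\infty$, then $\cI(s)\le Cs^2$ and $\sqrt c\le Cr_\nu(c)$. In this
case the sample covariance matrix has the required accuracy by
Proposition~\ref{prop:BY}.

From now on we assume $\E\,d(q)^{-2}=\infty$. Then $\nu$ is not Gaussian, the
second alternative in \ref{B4} holds, and by monotone convergence
\begin{align}\label{e:infinite}
 \cI(s)/s^2\to\infty\qquad\text{as }s\to0 .
\end{align}
By Proposition~\ref{prop:poincare}, $\nu$ has all moments and satisfies a
Poincar\'e inequality. We use two lemmas, which are proved after the theorem.

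\begin{lemma}\label{lem:start}
For each $e\in(0,1/4)$ there is $A=A(e,\nu)$ such that from $\lceil Ap\rceil$
observations one can compute a matrix $B$ with the following properties, with high
probability. The singular values of $B\Gamma$ lie in $[1/2,2]$. Moreover, there is
a signed permutation matrix $O$ that preserves $\nu^{\otimes p}$ and for which
every row of $B\Gamma O^\top-I_p$ has norm at most $e$.
\end{lemma}

\begin{lemma}\label{lem:step}
There are $s_0\in(0,d_*]$ and $C_0\ge1$ with the following property. Fix
$0<e\le s\le s_0$, $e\le\rho\le3$ and $A\ge C_0$ such that
\[
 \rho':=C_0\Big(\frac{e\rho}{s}+\frac{s+\rho}{\sqrt{A\,\cI(s)}}\Big)\le\frac14 .
\]
Let $B$ be a given matrix, and write $T=B\Gamma=I_p+E$. Suppose that
$\|T^{-1}\|\le2$, that $\|E\|\le\rho$, and that every row of $E$ has norm at most
$e$. Then from $B$ and $\lceil Ap\rceil$ fresh observations one can compute $B'$
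such that $\|B'\Gamma-I_p\|\le\rho'$ with high probability, uniformly in $B$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $e_0$ so small that $\rho_1=4C_0\sqrt{e_0}$ satisfies $\rho_1\le1/4$ and
$4C_0\rho_1\le s_0$. Apply Lemma~\ref{lem:start} with $e=e_0$ and condition on the
observations used. For the remaining ones, replace $(\Gamma,q_t)$ by
$(\Gamma O^\top,Oq_t)$. This changes neither $\Sigma$ nor the law of the
innovations, so we may assume $O=I_p$. One application of Lemma~\ref{lem:step},
with $e=e_0$, $\rho=3$, $s=\sqrt{e_0}$ and a large constant $A$, gives $B_1$ with
$\|B_1\Gamma-I_p\|\le\rho_1$. So far we have used at most $Cp$ observations.

Put $\rho_j=2^{1-j}\rho_1$ and $s_j=4C_0\rho_j$. Given $B_j$ with
$\|B_j\Gamma-I_p\|\le\rho_j$, apply Lemma~\ref{lem:step} with $e=\rho=\rho_j$,
$s=s_j$ and $A=C_1/\cI(s_j)$. If the constant $C_1$ is large, then
$\rho'\le\rho_{j+1}$. We perform these steps as long as $s_j\ge C_2r_\nu(c)$, where
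$C_2\ge1$. Their number does not depend on $n$. By Lemma~\ref{lem:growth}, the total
number of observations used is at most
\[
 Cp+Cp\sum_{j:\,s_j\ge C_2r_\nu(c)}\frac1c\Big(\frac{r_\nu(c)}{s_j}\Big)^{1/K}
 \le\frac pc\,\big(Cc+CC_2^{-1/K}\big).
\]
This is less than $n$ for large $n$, if $C_2$ is large and $c_0$ is small. The final
matrix $B$ satisfies $\|B\Gamma-I_p\|\le C_2r_\nu(c)$ with high probability. Put
$\widehat\Sigma=(B^\top B)^{-1}$. Then
$\Gamma^{-1}\widehat\Sigma\,\Gamma^{-\top}=(B\Gamma)^{-1}(B\Gamma)^{-\top}$, and the
claim follows because $\Sigma^{-1/2}\Gamma$ is orthogonal.
\end{proof}

In the two remaining proofs, $\xi=(\xi_1,\dots,\xi_p)^\top$ denotes a vector with
law $\nu^{\otimes p}$.

\begin{proof}[Proof of Lemma \ref{lem:start}]
We begin with a stability version of the characterization of the normal law by
\citet{Pol}. There is $\epsilon=\epsilon(e,\nu)>0$, independent of $p$, with the
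following property. If $|w|\le2$, $\beta\in\R$, and the law of $w^\top\xi+\beta$ is
within L\'evy distance $2\epsilon$ of $\nu$, then $w$ is within distance $e$ of a
coordinate vector multiplied by a sign that preserves $\nu$.

Suppose not, and take counterexamples along $\epsilon\to0$. The shifts $\beta$ are
bounded by tightness, and the fourth moments of $w^\top\xi$ are bounded. Hence
$\beta\to0$ and $|w|\to1$. Sort the coordinates of $w$ by decreasing modulus and pass
to a subsequence along which they converge to $a_1,a_2,\dots$. The central limit
theorem, applied to the small coordinates, shows that
\[
 q\overset{\mathcal D}{=}\sum_{j\ge1}a_j\xi_j+\Big(1-\sum_{j\ge1}a_j^2\Big)^{1/2}\gamma,
\]
where the $\xi_j\sim\nu$ and the standard normal variable $\gamma$ are independent.
Iterating this identity $l$ times represents $q$ as such a sum with coefficients at
most $|a_1|^l$ in modulus. If $|a_1|<1$, Lyapunov's theorem shows that $\nu$ is
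Gaussian, which is excluded. Hence $|a_1|=1$ and $a_1q\sim\nu$. This contradicts the
choice of the counterexamples.

Now use $N=\lceil Ap\rceil$ observations, with mean $\bar y$. Call $B$ admissible if
the sample covariance matrix of the $By_t$ has all eigenvalues in $(1/2,2)$ and, for
each $i$, the empirical law of the $i$th coordinate of $B(y_t-\bar y)$ is at L\'evy
distance less than $\epsilon$ from $\nu$. For large $A$, the matrix $\Gamma^{-1}$ is
admissible with high probability. This follows from Proposition~\ref{prop:BY}, the
Dvoretzky--Kiefer--Wolfowitz inequality, a fourth moment bound for the coordinate
means, and a union bound. The admissible set is open, and we let $B$ be its first
element in a fixed enumeration of the rational matrices.

Since both $B$ and $\Gamma^{-1}$ are admissible, the singular values of $B\Gamma$ lie
in $[1/2,2]$. Half-spaces in $\R^p$ have VC dimension $p+1$. With high probability,
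the empirical law of the $q_t$ is therefore within $C\sqrt{p/N}\le\epsilon$ of
$\nu^{\otimes p}$ on all half-spaces. Thus the stability statement applies to every
row $w$ of $B\Gamma$. Two rows cannot be assigned to the same coordinate, since
$B\Gamma$ would then have a singular value at most $\sqrt2e<1/2$. The assigned signed
coordinate vectors are the rows of $O$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Write $\cI=\cI(s)$ and $\omega=s/\max(s,d)$, so that $\cI=\E\,\omega(q)^2$. As $d$ is
$K$-Lipschitz,
\begin{align}\label{e:omega}
 \omega(x+h)\le\omega(x)\Big(1+\frac{K|h|}{s}\Big),\qquad
 |\omega'|\le\frac{K\omega^2}{s}\,\mathbf 1\{d>s\}\quad\text{a.e.}
\end{align}

\noindent\emph{Step 1: a score function.}
We construct a smooth function $\psi$ with
\begin{align}\label{e:psi}
 |\psi|\le C\omega,\qquad|\psi'|\le\frac{C\omega^2}{s},\qquad
 |\psi''|\le\frac{C\omega^2}{s^2},\qquad
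 \lambda:=\E\psi'(q)\ge\frac{\cI}{6s}.
\end{align}
Let $\psi_0(x)=\sgn(x-x_*)(\omega(x)-\omega(x_*))$. This function is Lipschitz, and
$|\psi_0|\le C\omega$ because $d$ is bounded. On $\{d>s\}$ we have
$sf=F(1-F)\omega$. Integration by parts on either side of $x_*$ gives
\[
 s\,\E\psi_0'(q)=\frac12\int\sgn(\cdot-x_*)\,F(1-F)\,(\omega^2)'
 =\frac12\,\E\big[|2F(q)-1|\,\omega(q)^2\big]-\frac14\,\omega(x_*)^2 .
\]
Between the quartiles $\omega\le Cs$, and elsewhere $|2F-1|\ge1/2$. The right-hand
side is therefore at least $\cI/4-Cs^2$. By \eqref{e:infinite}, this exceeds $\cI/5$
if $s_0$ is small.

Let $\psi$ be the convolution of $\psi_0$ with a fixed smooth probability density
rescaled to $[-\epsilon s,\epsilon s]$, where $\epsilon\le1/(2K)$. If $d(x)>s$ and
$|h|\le\epsilon s$, then $d\ge s/2$ between $x$ and $x-h$, and \eqref{e:score} gives
$|f(x-h)-f(x)|\le C\epsilon f(x)$. Hence
$|\E\psi'(q)-\E\psi_0'(q)|\le C\epsilon\cI/s$. Fixing a small $\epsilon$ yields the
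last bound in \eqref{e:psi}. The other three follow from \eqref{e:omega}.

We also record a moment bound. For $|a|\le s$, $|\beta|\le s$, $|v|\le1$ and $j\ne i$,
\begin{align}\label{e:moment}
 \E\Big[\omega(\xi_i+a^\top\xi+\beta)^2\,\big(1+(v^\top\xi)^2+|\xi_j|^3\big)\Big]
 \le C\,\E\big[\omega(q)^2(1+q^4)\big]\le C\cI .
\end{align}
The first inequality follows from \eqref{e:omega} by conditioning on $\xi_i$. For the
second, the region $|q|\le R$ contributes at most $C\cI$. By \ref{B4}, its complement
contributes at most $Cs^2\le C\cI$.

\medskip\noindent\emph{Step 2: the population Newton step.}
Split the fresh sample into four parts of equal size, up to rounding. Let $\hat\mu$
be the mean of the first part, and condition on it. For a further observation $y$,
\[
 x:=B(y-\hat\mu)=\xi+E\xi+\beta,\qquad \beta=B(\mu-\hat\mu).
\]
A fourth moment bound gives $\max_i|\beta_i|\le e$ with high probability, and we
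assume this from now on. Define $M_{ij}=\E[\psi(x_i)\xi_j]$ and
$\lambda_i=\E\psi'(x_i)$.

For $j\ne i$, the variable $x_i^{(j)}=x_i-E_{ij}\xi_j$ is independent of $\xi_j$.
Taylor's formula with integral remainder, together with \eqref{e:psi} and
\eqref{e:moment}, gives
\[
 |M_{ij}-E_{ij}\E\psi'(x_i^{(j)})|\le\frac{C\cI}{s^2}E_{ij}^2,\qquad
 |\E\psi'(x_i^{(j)})-\lambda_i|\le\frac{C\cI}{s^2}|E_{ij}|,\qquad
 |\lambda_i-\lambda|\le\frac{C\cI}{s^2}\,e .
\]
The off-diagonal entries of $T-M/\lambda$ are therefore
$(1-\lambda_i/\lambda)E_{ij}+O(E_{ij}^2/s)$, with $|1-\lambda_i/\lambda|\le Ce/s$.
The off-diagonal part $E^\circ$ of $E$ has norm at most $2\rho$. The matrix
$(E_{ij}^2)$ has row sums at most $e^2$ and column sums at most $\rho^2$, so its norm
is at most $e\rho$. If $T_0$ denotes the diagonal part of $T-M/\lambda$, we conclude
that
\begin{align}\label{e:bias}
 \|T-M/\lambda-T_0\|\le Ce\rho/s .
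\end{align}
Furthermore $|M_{ii}|\le(\E\psi(x_i)^2)^{1/2}\le C\sqrt{\cI}$. By \eqref{e:infinite},
for small $s_0$,
\begin{align}\label{e:diag}
 \|T_0-I_p\|\le e+Cs/\sqrt{\cI}\le1/4 .
\end{align}

\medskip\noindent\emph{Step 3: the variance.}
Let $u,v$ be unit vectors, and put $Z=\sum_iu_i(\psi(x_i)-\E\psi(x_i))$ and
$V=\cI\,(1+\rho/s)^2$. We claim that
\begin{align}\label{e:var}
 \E Z^2+\E[Z^2(v^\top\xi)^2]\le CV .
\end{align}
Let $h$ be either the constant $1$ or $v^\top\xi$. Put $Z_j=Z-u_j\psi(x_j)$, and let
$\partial_j$ denote differentiation in $\xi_j$. We apply the Efron--Stein inequality
to $Zh$. In the $j$th conditional variance we write $Zh=u_j\psi(x_j)h+Z_jh$. We bound
the variance of the first summand by its second moment, and that of the second by the
Poincar\'e inequality. This gives
\[
 \Var(Zh)\le2\sum_ju_j^2\,\E[\psi(x_j)^2h^2]
 +C\,\E\Big[h^2\sum_j(\partial_jZ_j)^2\Big]+C\sum_j(\partial_jh)^2\,\E Z_j^2 .
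\]
Since $\partial_jZ_j=\sum_iE^\circ_{ij}u_i\psi'(x_i)$, we have
$\sum_j(\partial_jZ_j)^2\le4\rho^2\sum_iu_i^2\psi'(x_i)^2$. By \eqref{e:psi},
\eqref{e:moment} and $\omega\le1$, the first two terms are at most $CV$. For $h=1$ the
third term vanishes, so $\E Z^2\le CV$ and hence $\E Z_j^2\le CV$. For $h=v^\top\xi$
the third term is then at most $CV$, and $(\E Zh)^2\le\E Z^2$. This proves
\eqref{e:var}. As $u^\top Mv=\E[Z\,v^\top\xi]$, it also gives $\|M\|\le C\sqrt V$.

\medskip\noindent\emph{Step 4: the empirical Newton step.}
Let $x'$ be an independent copy of $x$, and apply $\psi$ entrywise. The random matrix
$\frac12(\psi(x)-\psi(x'))(x-x')^\top$ has mean $MT^\top$. By \eqref{e:var} and
$\|T\|\le4$, its bilinear forms at unit vectors have second moments at most $CV$.
Proposition~\ref{prop:mom}, applied to pairs from the second part of the sample, gives
$\widehat G$ with
\[
 \|\widehat G-MT^\top\|\le C\sqrt{V/A}.
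\]
The sample covariance matrix of the $x$'s in the third part is
$\widehat S=TS_\xi T^\top$, where $\|S_\xi-I_p\|\le C/\sqrt A\le1/2$ by
Proposition~\ref{prop:BY}. Both bounds hold with high probability if $C_0$ is large.
Define
\[
 \widetilde B=B-\lambda^{-1}\widehat G\,\widehat S^{-1}B,\qquad\text{so that}\qquad
 \widetilde B\Gamma=T-\lambda^{-1}\widehat G\,T^{-\top}S_\xi^{-1}.
\]
From $\|T^{-1}\|\le2$ and $\|M\|\le C\sqrt V$ we get
$\|\widehat GT^{-\top}S_\xi^{-1}-M\|\le C\sqrt{V/A}$. Together with \eqref{e:bias} and
$\lambda\ge\cI/(6s)$, this yields
\[
 \|\widetilde B\Gamma-T_0\|\le C\Big(\frac{e\rho}{s}+\frac{s+\rho}{\sqrt{A\cI}}\Big)
 \le\frac{\rho'}{8},
\]
again if $C_0$ is large.

It remains to remove $T_0$. The norm of the $i$th row of $\widetilde B\Gamma$ is within
$\rho'/8$ of $(T_0)_{ii}$, and it equals the standard deviation of $(\widetilde By)_i$.
The sample standard deviations from the fourth part estimate these $p$ numbers with
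maximal error $o_{\PR}(1)$, by an eighth moment bound and a union bound. Let $B'$ be
$\widetilde B$ with each row divided by its estimate. By \eqref{e:diag}, the estimates
exceed $1/2$ with high probability, and then
$\|B'\Gamma-I_p\|\le2(\rho'/4+o_{\PR}(1))$. This is at most $\rho'$ with high
probability.
\end{proof}

\appendix
\section{Background results}

For the inequalities of Hoeffding and Hanson--Wright and the uniform law of large
numbers over VC classes we refer to \citet{Ver}, and for the Efron--Stein inequality to
\citet{BLM}. We also use the following three facts.

\begin{proposition}\label{prop:BY}
Let the entries of a $p\times n$ matrix be i.i.d.\ with a law satisfying \ref{B2}, where
$p/n$ has a positive finite limit. Consider at most $p$ submatrices of size
$n_1\times n_2$, chosen independently of the entries, where $n_1/p\to a_1>0$ and
$n_2/p\to a_2>0$. For every $\epsilon>0$, with high probability, the $\min(n_1,n_2)$
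singular values of each of them lie in
\[
 \sqrt p\,\big[\,|\sqrt{a_1}-\sqrt{a_2}|-\epsilon,\ \sqrt{a_1}+\sqrt{a_2}+\epsilon\,\big].
\]
\end{proposition}

For one submatrix this is the theorem of \citet{BY}. For the simultaneous version,
truncate all entries at $\epsilon_n\sqrt n$, where $\epsilon_n\to0$ so slowly that with
high probability no entry changes. Recentering and rescaling then change the matrix by
$o(\sqrt n)$ in norm. For such truncated entries, the failure probability for one
submatrix is $o(n^{-l})$ for every $l$ \citep[(1.9a) and (1.9b)]{BS}, and a union bound
applies. In particular, if $A\ge1$, the sample covariance matrix of $\lceil Ap\rceil$
copies of $\xi$ is within $C/\sqrt A$ of $I_p$ with high probability. Empirical
centering contributes a term of norm $1/A+o_{\PR}(1)$.

\begin{proposition}\label{prop:poincare}
If \ref{B3} holds and $d$ is bounded, then $\nu$ has moments of all orders, and
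$\Var h(q)\le C\,\E h'(q)^2$ for all locally Lipschitz $h$ with $\E h(q)^2<\infty$.
\end{proposition}

Indeed, $f/\min(F,1-F)$ is then bounded below. This gives exponential tails and a
positive isoperimetric constant, which implies the Poincar\'e inequality \citep{BH}.

\begin{proposition}\label{prop:mom}
Let $G$ be a random $p\times p$ matrix with $\E(u^\top Gv)^2\le V$ for all unit vectors
$u,v$. From $N\ge100p$ independent copies one can compute $\widehat G$ such that
$\|\widehat G-\E G\|\le C\sqrt{Vp/N}$ with probability at least $1-e^{-p}$, where $C$ is
universal.
\end{proposition}

\begin{proof}
This is the usual median-of-means argument. Take a $1/4$-net of the unit sphere with at
most $9^p$ points, and form $50p$ disjoint blocks of $\lfloor N/(50p)\rfloor$ copies. For
$u,v$ in the net, let $m_{uv}$ be a median of the block means of $u^\top Gv$. By the
inequalities of Chebyshev and Hoeffding, $|m_{uv}-u^\top\E G\,v|\le C\sqrt{Vp/N}$ except
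with probability $e^{-50p/8}$. A union bound covers all pairs. Let $\widehat G$ minimize
$\max_{u,v}|u^\top\widehat Gv-m_{uv}|$. The claim follows because the norm of a matrix is
at most twice the maximum modulus of its bilinear form on the net.
\end{proof}

\end{document}
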